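# THE NUMBER OF BINARY VARIABLES NEEDED TO FORMULATE QUADRATIC ASSIGNMENT PROBLEMS WITH RECTANGULAR DISTANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Love and Wong formulated the assignment of $n$ facilities to $n$ points in the plane, with rectangular distances and site costs, using $n^2$ binary variables. We ask how far this number can be reduced when the constraints may depend on the locations but not on the flows or site costs.

With $s$ inequalities, every set of locations requires $n\log_2(n/\log_2s)-O(n)$ binary variables. Collinear locations attain this bound for all $s$ between a fixed polynomial and $2^n$. For each individual set of locations we determine, within a factor $O(\log^2n)$, how far below $\log_2n!$ a formulation of polynomial size can go. The saving is $n^{1/2+o(1)}$ on a square grid and, with high probability, $n^{2/3+o(1)}$ on random points. For locations with polynomially bounded integer coordinates, polynomial size requires $\Omega(n\log n/\log\log n)$ integer variables, even if they have unbounded range and there are no site costs.

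## 1. THE PROBLEM

In the problem of Koopmans and Beckmann [12], a *layout* $\pi$ puts facilities $1,\dots,n$ at $n\ge2$ given locations, one at each. We seek a layout minimizing

$$\sum_{i<j}w_{ij}\,d(\pi_i,\pi_j)+\sum_i c_{i,\pi_i},\tag{1}$$

where

- $w_{ij}$ = nonnegative flow between facilities $i$ and $j$,
- $c_{ip}$ = site cost of facility $i$ at location $p$,
- $d(p,q)$ = distance between locations $p$ and $q$, symmetric and nonnegative.

Distances are *rectangular* if the locations are distinct points of the plane and $d(p,q)=|x(p)-x(q)|+|y(p)-y(q)|$. For this case Love and Wong [13] gave a mixed integer program with $n^2$ binary variables and $O(n^2)$ constraints. They singled out the number of integer variables as possibly the chief influence on computing time. A logarithmic encoding of each facility's location [19] lowers the number to $n\lceil\log n\rceil$. (All logarithms are to base 2.) We show that at polynomial size this count is asymptotically best possible for binary variables, wherever the locations lie, and that their geometry governs what little can still be saved.

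Lower bounds on the number of integer variables in small formulations were introduced by Hildebrand, Weismantel and Zenklusen [9]. Cevallos, Weltge and Zenklusen [3] proved $\Omega(n/\log n)$ for matchings, cuts and tours on $n$ nodes. Schade, Sinha and Weltge [18] proved $\Omega(n/\log^2n)$ for stable sets and knapsacks. The last two proofs convert the whole mixed integer program into one linear program. That method cannot give more than order $n$ for collinear locations, where dynamic programming provides a linear program of size $2^{O(n)}$. The midpoint argument of Lubin, Vielma and Zadik [14] gives $\log n!$, but only if fractional assignments must be infeasible. No such requirement is needed for correct optimal values, as the linear assignment problem shows.

Section 2 constructs formulations. Section 3 shows that they are nearly best for every distance matrix, and Section 4 evaluates the result for rectangular distances. Section 5 gives the sharp trade-off between binary variables and inequalities. Section 6 treats general integer variables.

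## 2. INTEGER PROGRAMMING FORMULATIONS WITH FEW BINARY VARIABLES

Fix the locations. Following [18], a *formulation of size $s$* is a polyhedron $Q$ given by at most $s$ inequalities and any number of equations, with $k$ of its variables required to be integers. We assume $s\ge2$, write $z(\xi)$ for these $k$ coordinates of a point $\xi$, and call $\xi\in Q$ *feasible* if $z(\xi)$ is integral. Two conditions must hold.

(i) Each layout $\pi$ is represented by a feasible point $\xi^\pi$.

(ii) For every choice of flows and site costs there is an affine objective that equals (1) at each $\xi^\pi$, and whose minimum over the feasible points is the minimum of (1).

The formulation is *binary* if $Q$ confines the integer variables to $[0,1]$. The Love–Wong program is an example. Define the *saving*

$$\sigma(s)=\log n!-\min\{k:\text{ a binary formulation of size }s\text{ has }k\text{ integer variables}\}.$$

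Two disjoint pairs of locations $\{a,b\}$ and $\{a',b'\}$ *interact* if

$$\kappa=d(a,a')+d(b,b')-d(a,b')-d(b,a')\ne0.\tag{2}$$

Let $\tau$ be the largest number of disjoint pairs no two of which interact.

Partition the locations into blocks of sizes $t_1,\dots,t_r$. Join two blocks if a pair in one interacts with a pair in the other, and call the connected components *clusters*. Give each block as many *slots* as it has locations. An *arrangement* of a cluster matches the slots of each of its blocks to the locations of that block. The *weight* of a cluster is its number of arrangements, with one exception: a single collinear block of size $t$, under rectangular distances, has weight $t2^{t-1}$.

**LEMMA 1:** There is a binary formulation with $\lceil\log(n!/t_1!\cdots t_r!)\rceil$ integer variables whose size is at most $n^{C_0}$ plus the total weight of the clusters. Here $C_0$ is an absolute constant.

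**PROOF:** The binary variables encode the distribution of facilities among blocks, and unused codes stand for a default distribution. The facilities sent to a block take its slots in increasing order. Enumerative decoding [4] gives a Boolean circuit of polynomial size with outputs $\omega_{iu}$, equal to 1 exactly when facility $i$ has slot $u$. Represent its gates by continuous variables, using $g=1-g'$ for negation and

$$0\le g\le g',\qquad g\le g'',\qquad g\ge g'+g''-1$$

for conjunction. Binary inputs force every gate to its correct value.

For each cluster introduce a probability vector on its arrangements. In the exceptional case use instead the network of the usual dynamic program [16]. Its nodes are the subsets $U$ of the slots, and each arc adds one slot. Take a unit flow from the empty set to the full set. If the locations are $p_1,\dots,p_t$ in order, the arc that adds $u$ to $U$ puts $u$ at $p_{|U|+1}$. The distance between two slots is the sum of $d(p_{|U|},p_{|U|+1})$ over the visited sets $U$ containing exactly one of them. A unit flow is a mixture of paths, so it too describes a random arrangement.

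Choose the arrangements of different clusters independently. Let $\alpha'_{up}$ be the probability that slot $u$ is at $p$, and let $D'_{uv}$ be the expected distance between slots $u$ and $v$. Within a cluster these are linear in the variables just introduced. For blocks in different clusters, with fixed members $p_0$ and $q_0$, the absence of interaction gives

$$d(p,q)=d(p,q_0)+d(p_0,q)-d(p_0,q_0).$$

Hence the remaining $D'_{uv}$ are affine in $\alpha'$. The program is:

$$\text{Minimize}\quad\sum_{i<j}w_{ij}D_{ij}+\sum_{i,p}c_{ip}\alpha_{ip}$$

subject to the constraints above and, for all $p$, $i\neq j$ and $u\neq v$,

$$|\alpha_{ip}-\alpha'_{up}|\le1-\omega_{iu},\qquad |D_{ij}-D'_{uv}|\le M(2-\omega_{iu}-\omega_{jv}),$$

where $M$ is the largest distance. Every layout gives a feasible point. At every feasible point the objective is the expected cost of a random layout. Thus (i) and (ii) hold. Q.E.D.

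From now on $C$ is an absolute constant such that $n^{C_0}+n\sqrt s\le s$ whenever $s\ge n^C$.

## 3. THE SAVING FOR A GIVEN SET OF LOCATIONS

**THEOREM 1:** For every distance matrix and every $s\ge n^C$,

$$\tau-1\le\sigma(s)\le11\,\tau\log n\,\log(s+1).$$

We need some preparation. A *cost function* is a constant plus an expression (1) with coefficients of either sign. Adding one number to all flows, or to all site costs, changes (1) only by a constant. So for each cost function $F$ that is nonnegative on all layouts, there is an affine function $f$, nonnegative at all feasible points, with $f(\xi^\pi)=F(\pi)$. We say that $f$ *represents* $F$.

We also use the factorization argument of Yannakakis [20]. Let $Q'$ be a nonempty intersection of $Q$ with an affine subspace. By Farkas' lemma, an affine function nonnegative on $Q'$ agrees there with a nonnegative combination of the $s$ slacks and the constant 1. This gives:

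(F) Any matrix of values of such functions at points of $Q'$ is a sum of $s+1$ nonnegative matrices of rank at most one.

A *box* is a set $G$ of coordinates, possibly empty, with a pair $\{a_i,b_i\}$ of distinct values for each $i\in G$. A set of vectors *shatters* the box if each of the $2^{|G|}$ choices of one value per pair occurs in some member. If layouts shatter a box, its pairs are disjoint. Its *interaction graph* has vertex set $G$ and joins the facilities whose pairs interact.

The next lemma is a standard counting form of the many-valued Sauer–Shelah lemma; see [8].

**LEMMA 2:** A finite nonempty set $S$ of vectors shatters at least $|S|$ boxes.

**PROOF:** A single vector shatters the empty box. Otherwise split $S$ into slices according to a nonconstant coordinate. A box shattered by exactly $t\ge1$ slices does not use that coordinate. It is shattered by $S$, as are $\binom t2$ extensions of it to that coordinate. Since $1+\binom t2\ge t$, induction completes the proof. Q.E.D.

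The following argument uses the unique disjointness matrix as in [7], and graph minors as in [1].

**LEMMA 3:** Suppose that layouts with a common value of $z(\xi^\pi)$ shatter a box whose interaction graph has a $K_h$ minor. Then $(3/2)^h\le s+1$.

**PROOF:** Let $\chi_i(\pi)$ indicate that $\pi_i=b_i$. Say that $\pi$ *respects* the box if $\pi_i\in\{a_i,b_i\}$ for all $i\in G$. On such layouts $d(\pi_i,\pi_j)$ is an affine function of $\chi_i,\chi_j$ plus $\kappa\chi_i\chi_j$, with $\kappa$ as in (2). For an edge $ij$, therefore, $\chi_i\chi_j$ agrees on them with a cost function.

Let $V_1,\dots,V_h$ be disjoint, connected, pairwise adjacent vertex sets. Choose a vertex $i_g\in V_g$ for each $g$. For $g<g'$ let $X_{gg'}=\chi_i\chi_j$ for one edge $ij$ between $V_g$ and $V_{g'}$. For $A\subseteq\{1,\dots,h\}$ consider

$$1-\sum_{g\in A}\chi_{i_g}+2\sum_{g<g'\text{ in }A}X_{gg'}+M\sum_{ij}(\chi_i+\chi_j-2\chi_i\chi_j),$$

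where the last sum is over the edges lying inside the sets $V_g$. If $\chi$ is constant on each $V_g$, this equals $(1-\sum_{g\in A}\chi_{i_g})^2$. Otherwise the last sum is at least 1. For large $M$ we thus obtain a cost function nonnegative on all layouts that respect the box. Adding a large site cost for placing $i\in G$ outside $\{a_i,b_i\}$ gives a cost function $F_A$ nonnegative on all layouts.

For $B\subseteq\{1,\dots,h\}$, shattering provides a layout $\pi^B$ that respects the box and has $\chi=1$ exactly on $\bigcup_{g\in B}V_g$. Then

$$F_A(\pi^B)=(1-|A\cap B|)^2.$$

Every point of $Q$ with the common value of $z$ is feasible, so (F) applies to this matrix. The supports of the $s+1$ terms are rectangles that cover all disjoint pairs $(A,B)$ and contain no pair with $|A\cap B|=1$. Kaibel and Weltge [10] proved that any such cover has at least $(3/2)^h$ members. Q.E.D.

**PROOF OF THEOREM 1:** Take $\tau$ noninteracting pairs as blocks, and make every other location a block by itself. Lemma 1 gives $\sigma(s)\ge\tau-1$.

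Conversely, in a binary formulation some set $S$ of at least $n!/2^k$ layouts has a common value of $z$. Let the largest box shattered by $S$ have $m$ facilities. By Lemma 2,

$$|S|\le\left(1+n\tbinom n2\right)^m\le n^{3m}.$$

The interaction graph of this box has no independent set larger than $\tau$. Duchet and Meyniel [6] proved that a graph with $m$ vertices and independence number $\alpha$ has a complete minor of order at least $m/(2\alpha-1)$. Lemma 3 now gives $m\le2\tau\log_{3/2}(s+1)$. Hence

$$\log n!-k\le3m\log n\le11\,\tau\log n\,\log(s+1).\qquad\text{Q.E.D.}$$

## 4. EXAMPLES WITH RECTANGULAR DISTANCES

The *$x$-range* of a pair is the open interval between its $x$-coordinates, and its *$y$-range* is defined likewise. A vertical or horizontal line *crosses* the pair if its coordinate lies in the corresponding range. Call $\{a,b\}$ *rising* if $(x(b)-x(a))(y(b)-y(a))\ge0$, and *falling* otherwise.

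For real numbers $a\le b$ and $a'\le b'$,

$$|a-a'|+|b-b'|-|a-b'|-|b-a'|=-2\,\mathrm{length}([a,b]\cap[a',b']).$$

Applying this to both coordinates gives two rules for disjoint pairs.

(R1) Pairs with disjoint $x$-ranges and disjoint $y$-ranges do not interact.

(R2) Two rising pairs, or two falling pairs, interact if one line crosses both.

In (R2) the contributions of the two coordinates cannot have opposite signs, so they cannot cancel. It follows that a line crosses at most two members of a noninteracting family. If the locations lie in a rectangle of width $W$ and height $W'$, every noninteracting family therefore satisfies

$$\sum_i d(a_i,b_i)\le2(W+W').\tag{3}$$

*Arbitrary points.* By the Erdős–Szekeres theorem, at least $\sqrt n$ of the locations form a sequence monotone in both coordinates. Pairing consecutive members and using (R1) gives $\tau\ge\lfloor\sqrt n/2\rfloor$. For collinear points it gives $\tau=\lfloor n/2\rfloor$.

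*Grids.* Take a unit grid with $a$ columns and $b\le a$ rows. One row shows that $\tau\ge\lfloor a/2\rfloor$, and (3) gives $\tau\le4a$. Put $t=\min(b,\lfloor\frac12\log s\rfloor)$. Use as blocks the pairs $\{(2u-1,v),(2u,v)\}$ with $1\le u\le a/2$ and $1\le v\le t$, together with the remaining single locations. By (R1) a cluster has at most $t$ pairs, and so has weight at most $\sqrt s$. Lemma 1 gives $\sigma(s)\ge t\lfloor a/2\rfloor-1$. On a square grid, the upper bound of Theorem 1 is thus within a factor $O(\log n)$ of the truth throughout $n^C\le s\le2^{\sqrt n}$.

*Random points.* Take $n$ independent uniform points in the unit square. Call a pair *short* if its length is at most $\rho\le1/2$. The expected number of short pairs is $\Theta(n^2\rho^2)$. By (3), a noninteracting family has at most $4/\rho$ other pairs. Taking $\rho=n^{-2/3}$ gives $E\tau=O(n^{2/3})$.

Say that two short pairs *conflict* if they share a point or have overlapping ranges. The expected number of conflicts is $O(n^3\rho^4+n^4\rho^5)$. Delete one pair from each conflict and take $\rho=cn^{-2/3}$ with $c$ small. Then (R1) gives $E\tau=\Omega(n^{2/3})$. Moving one point changes $\tau$ by at most 1. By the bounded differences inequality, $\tau=\Theta(n^{2/3})$ with probability tending to one.

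With straight-line distances, $\kappa$ is a nonzero analytic function on the connected set of quadruples of distinct points. The same random locations then have $\tau=1$ almost surely.

Table 1 collects the results. The saving in its first row is proved in the next section.

**TABLE 1.** *Savings below $\log n!$ at size $s=n^C$*

| Locations | Distances | $\tau$ | Saving |
|---|---|---|---|
| Collinear | Rectangular | $\lfloor n/2\rfloor$ | $n\log\log n\pm O(n)$ |
| Random* | Rectangular | $\Theta(n^{2/3})$ | $\Omega(n^{2/3})$ and $O(n^{2/3}\log^2n)$ |
| Square grid | Rectangular | $\Theta(\sqrt n)$ | $\Omega(\sqrt n\log n)$ and $O(\sqrt n\log^2n)$ |
| Random* | Straight-line | $1$ | $O(\log^2n)$ |

*With probability tending to one.

## 5. THE TRADE-OFF BETWEEN BINARY VARIABLES AND INEQUALITIES

When $\tau$ is close to $n$, the upper bound in Theorem 1 exceeds $\log n!$. The next theorem covers this case as well.

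**THEOREM 2:** For any $n$ locations with rectangular distances, every binary formulation of size $s$ has

$$k\ge n\log(n/\log s)-O(n).$$

For collinear locations and $n^C\le s\le2^n$, some binary formulation of size $s$ has $k\le n\log(n/\log s)+O(n)$. The implied constants are absolute.

We need shattered boxes whose pairs are long. A *cube of side $R$* in $(\mathbb Z^2)^n$ is a product of $n$ squares, each consisting of $R\times R$ consecutive lattice points. The proof of the next lemma adapts the separating tree argument of Mendelson and Vershynin [15].

**LEMMA 4:** Let $R=4^j$ with $j\ge1$, let $0<\beta\le1$, and put $L=\log(R/\beta)$. Let $T$ be a nonempty subset of a cube of side $R$. Suppose that every cube of side $R/4$ contains at most $2^{-\beta n}|T|$ points of $T$. Then $T$ shatters a box with more than $\beta n/(300L^2)$ coordinates in which every pair has $\|a_i-b_i\|_\infty\ge R/8$.

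**PROOF:** Note that $L\ge2$. We use twice the bound

$$\sum_{t\le m}\tbinom ntX^t\le(enX/m)^m\qquad(X\ge1,\ 0<m\le n).\tag{4}$$

Call two values *far* if they differ by at least $R/8$ in the maximum norm. Put $\gamma=(\beta/32)^2$. Given $u\in T$, consider the points of $T$ that are far from $u$ in at most $\gamma n$ coordinates. They can be covered by cubes of side $R/4$, by choosing the far coordinates and one of 16 subsquares in each. By (4), the number of cubes is at most $(16e/\gamma)^{\gamma n}\le2^{\beta n/2}$. A greedy choice therefore gives $U\subseteq T$, with $|U|\ge2^{\beta n/2}$, any two of whose members are far in more than $\gamma n$ coordinates.

For nonempty $V\subseteq U$, let $N(V)$ count the boxes shattered by $V$ all of whose pairs are far. Put $\theta=\gamma/(2R^4)$ and $\nu=1/\log(1/\theta)$. We claim that $N(V)\ge|V|^\nu$. This is clear if $|V|=1$.

Otherwise, two independent uniform members of $V$ differ with probability at least $1/2$. In some coordinate they are therefore far with probability at least $\gamma/2$. There are at most $R^4$ ordered pairs of values. So this coordinate has far values $a,b$ whose slices $V_a,V_b$ each have at least $\theta|V|$ members. A box shattered by both slices can be extended by $\{a,b\}$. By induction,

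$$N(V)\ge N(V_a)+N(V_b)\ge2(\theta|V|)^\nu=|V|^\nu.$$

Since $\log(1/\theta)\le11+4L\le10L$, we get $\log N(U)\ge\beta n/(20L)$. Put $m=\beta n/(300L^2)$. By (4), the number of boxes in the cube with at most $m$ coordinates has logarithm at most

$$m\log(300eL^2R^4/\beta)\le11mL<\beta n/(20L).$$

So some box counted by $N(U)$ has more than $m$ coordinates. Q.E.D.

**LEMMA 5:** There is an absolute constant $c>0$ such that every finite $T\subseteq\mathbb Z^n$ with $|T|\ge2^n$ shatters a box with $\sum_i|a_i-b_i|\ge cn$.

**PROOF:** Regard $\mathbb Z$ as an axis of $\mathbb Z^2$. Let $M_j$ be the largest number of points of $T$ in a cube of side $4^j$. Then $M_0=1$, and $M_j=|T|$ for large $j$. The numbers $\beta_j=1/(j(j+1))$ sum to 1, so $M_j\ge2^{\beta_jn}M_{j-1}$ for some $j\ge1$. Apply Lemma 4 to the points in a cube attaining $M_j$. The resulting box has total length at least

$$\frac{4^j\beta_j}{2400\log^2(4^j/\beta_j)}\;n.$$

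The coefficient is positive and tends to infinity with $j$, so it is bounded away from zero. Q.E.D.

**PROOF OF THEOREM 2:** Let $S$ be a set of at least $n!/2^k$ layouts with a common value of $z$. Put $\ell=\lfloor|S|^{1/n}/2\rfloor$. For the lower bound it suffices to prove $\ell=O(\log s)$, so assume $\ell\ge1$.

Rank the locations lexicographically by $(x,y)$, and regard layouts as vectors of ranks. At least $2^n$ members of $S$ are congruent to one another modulo $\ell$ in every coordinate. Subtract their common residues, divide by $\ell$, and apply Lemma 5. This shows that $S$ shatters a box whose rank differences total at least $cn\ell$. Hence there are consecutive locations $p<p'$ such that at least $c\ell$ of its pairs satisfy $a_i\le p<p'\le b_i$.

If $x(p)<x(p')$, one vertical line crosses all these pairs. If $x(p)=x(p')$, each is crossed by one of three lines: a vertical line just left of $p$, a vertical line just right of $p$, or a horizontal line between $p$ and $p'$. In either case, at least $c\ell/6$ pairs are crossed by one line and are all rising or all falling. By (R2) they interact with one another. Lemma 3 gives $\ell=O(\log s)$.

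For collinear locations, use consecutive blocks of size $t=\lfloor\frac12\log s\rfloor$, the last possibly smaller. By (R1) each block is a cluster, and the total weight is at most $n\sqrt s$. Also $\log(t_1!\cdots t_r!)\ge n\log t-O(n)$. Lemma 1 completes the proof. Q.E.D.

## 6. GENERAL INTEGER VARIABLES AND NO SITE COSTS

We now require condition (ii) only for zero site costs, and allow integer variables of any range.

**THEOREM 3:** Let the distances be rectangular, and let the locations have integer coordinates in $[0,\Delta)$, where $\Delta\ge2$. Put $\lambda=\log\log(ns\Delta)$. There is an absolute constant $C'$ such that every formulation of size $s$ for the problem without site costs has

$$k\ge\frac{n\log n}{C'\lambda}-n.$$

If the formulation is binary, then $k\ge n\log n-C'n\lambda$.

The theorem includes the minimum linear arrangement problem, in which the locations are equally spaced on a line. Its proof uses two published results.

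*Subspace flatness* (Reis and Rothvoss [17, Theorem 3]). Let $\Lambda$ be a lattice of full rank and $K$ a convex body in a Euclidean space of dimension $N$. Let $\mu$ be the least number for which $\Lambda+\mu K$ is the whole space. Then there is an orthogonal projection $\Pi$ of some rank $r\ge1$ such that $\Pi\Lambda$ is a lattice and

$$\mu\le O(\log^3(2N))\left(\frac{\det\Pi\Lambda}{\operatorname{vol}\Pi K}\right)^{1/r}.\tag{5}$$

*Razborov's corruption lemma* (in the form of [2, Lemma 4]). Let $h\equiv3\pmod4$ be sufficiently large. Let $E_0$ and $E_1$ denote averages over the pairs $(A,B)$ of subsets of $\{1,\dots,h\}$, each of size $(h+1)/4$, that have respectively zero and one common element. Every nonnegative matrix $X$ of rank at most one satisfies

$$\tfrac12E_0X-E_1X\le2^{-c_1h}\max X.\tag{6}$$

Here the maximum is over these pairs, and $c_1>0$ is absolute.

The next lemma combines (5) with Dadush's method of counting lattice points [5]. It takes the place of the slicing argument in [3].

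**LEMMA 6:** Let $Z\subseteq\mathbb Z^k$ be finite and nonempty, with convex hull $K$ and affine hull $H$. Let $0<\varepsilon\le1$. Then one of the following holds, where $C_1$ is absolute.

(a) For every $v\in H$ there is $v'\in K$ such that $(1-\varepsilon)v+\varepsilon v'$ is integral.

(b) For some $r\ge1$, the set $Z$ splits into at most $(C_1\log^3(2k)/\varepsilon)^r$ parts, each of affine dimension at most $\dim H-r$.

**PROOF:** If $H$ is a point, (a) holds. Otherwise translate so that $0\in Z$. Put $\Lambda=H\cap\mathbb Z^k$, and define $\mu$ within $H$. If $\mu\le\varepsilon$, then $-(1-\varepsilon)v\in\Lambda+\varepsilon K$, which gives (a).

If $\mu>\varepsilon$, take $\Pi$ as in (5). The set $\mu\Pi K$ contains a measurable fundamental domain of $\Pi\Lambda$. Its translates by the points of $\Pi Z$ are disjoint and lie in $(1+\mu)\Pi K$. Thus

$$|\Pi Z|\le(1+\mu)^r\frac{\operatorname{vol}\Pi K}{\det\Pi\Lambda}\le\left(\frac{C_1\log^3(2k)}{\varepsilon}\right)^r.$$

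Splitting $Z$ by the value of $\Pi$ gives (b). Q.E.D.

**PROOF OF THEOREM 3:** We may assume $k\le n^2$. Choose $h=O(\log s)$ so that (6) applies and $2^{c_1h}>4(s+1)$. Put

$$J=\lceil\log_4\Delta\rceil,\qquad q=640h^2,\qquad\varepsilon=\frac1{1600h^2},$$

$$\ell=81\cdot2700\,J^3q^4(h+2),\qquad\Gamma=1+\log\frac{C_1\log^3(2n^2)}{\varepsilon}.$$

Both $\log\ell$ and $\Gamma$ are $O(\lambda)$. If $\ell\ge n$ the theorem is trivial, so assume $\ell<n$.

*Step 1: Thinning the locations.* Join each location to $\ell$ nearest other locations in the maximum norm. Every subgraph of this graph has average degree at most $2\ell$, so it has a proper coloring with $2\ell+1$ colors. Choose one color for each facility so that the set $S_0$ of conforming layouts has at least $n!/(2\ell+1)^n$ members. In the binary case, further restrict $S_0$ to its most frequent value of $z$, losing a factor of at most $2^k$.

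For a set $S$ of layouts, let $\dim S$ be the affine dimension of $\{z(\xi^\pi):\pi\in S\}$. We shall prove

$$\log|S_0|\le\Gamma\dim S_0+n.\tag{7}$$

This gives both assertions, since $\dim S_0\le k$ in general and $\dim S_0=0$ in the binary case. Suppose that (7) fails.

*Step 2: Choosing a scale.* Among all integers $j\ge0$ and nonempty $S\subseteq S_0$ lying in a cube of side $4^j$, maximize

$$\log|S|-\Gamma\dim S-jn/J.$$

The choice $S=S_0$, $j=J$ gives a positive value. So at the maximum $|S|>1$ and $1\le j\le J$. Put $R=4^j$. Maximality has two consequences.

First, alternative (a) of Lemma 6 holds for $\{z(\xi^\pi):\pi\in S\}$. Under (b), the part containing the most layouts would give a larger value.

Second, a cube of side $R/4$ contains at most $2^{-n/J}|S|$ members of $S$. Apply Lemma 4 with $\beta=1/J$, so that $L\le3J$. It shows that $S$ shatters a box with more than $n/(2700J^3)$ facilities, whose pairs satisfy $R/8\le\|a_i-b_i\|_\infty<R$.

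*Step 3: Finding nearly equal pairs.* The locations $a_i$ and $b_i$ have the same color. Hence at least $\ell$ locations lie within maximum distance $R$ of $a_i$. Tile the plane by half-open squares of side $R$. If a tile contains some $a_i$, the $3\times3$ array of tiles centered on it contains $b_i$ and at least $\ell$ locations. There are at most $9n/\ell$ such tiles.

Divide every tile into $q^2$ equal cells. For the cells containing $a_i$ and $b_i$ there are at most $81nq^4/\ell$ possibilities. By the choice of $\ell$, some $h+2$ facilities share both cells. Number them $1,\dots,h+2$, and put $\delta=d(a_1,b_1)\ge R/8$.

*Step 4: The flows.* For $A\subseteq\{1,\dots,h\}$ put $t_i=1$ on $A$, $t_{h+1}=-1$, $t_{h+2}=1-|A|$, and $t_i=0$ elsewhere. Then $\sum_it_i=0$ and $\sum_{i<i'}|t_it_{i'}|\le2h^2$. The classical inequality of negative type says that

$$F_A(\pi)=-\sum_{i<i'}t_it_{i'}\,d(\pi_i,\pi_{i'})=\int\Big(\sum_{x(\pi_i)>u}t_i\Big)^2du+\int\Big(\sum_{y(\pi_i)>u}t_i\Big)^2du\ge0.$$

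This is a cost function without site costs. Let $f_A$ represent it.

For $B\subseteq\{1,\dots,h\}$ choose $\pi^B\in S$ that puts each $i\in B\cup\{h+1\}$ at $b_i$, and every other $i\le h+2$ at $a_i$. If we moved these facilities to $b_1$ and $a_1$ respectively, the value of $F_A$ would become $\delta(|A\cap B|-1)^2$. The move changes each distance by at most $4R/q$. Therefore

$$\left|F_A(\pi^B)-\delta(|A\cap B|-1)^2\right|\le8h^2R/q\le\delta/10.\tag{8}$$

In every layout of $S$, the $h+2$ facilities are within rectangular distance $5R\le40\delta$ of one another. So $F_A\le80h^2\delta$ on $S$.

*Step 5: The contradiction.* Let $H$ be the affine hull of $\{z(\xi^\pi):\pi\in S\}$, and let $Q'=\{\xi\in Q:z(\xi)\in H\}$. Take $\xi\in Q'$. By alternative (a), there is a convex combination $\xi'$ of the points $\xi^\pi$, $\pi\in S$, such that $(1-\varepsilon)\xi+\varepsilon\xi'$ is feasible. Consequently

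$$(1-\varepsilon)f_A(\xi)\ge-\varepsilon f_A(\xi')\ge-\delta/20.$$

Thus $f_A/\delta+1/10$ is nonnegative on $Q'$. By (F), the matrix with entries $F_A(\pi^B)/\delta+1/10$ is a sum of $s+1$ nonnegative matrices of rank at most one. By (8), its entries lie in $[1,1.2]$ on disjoint pairs and are at most $0.2$ when $|A\cap B|=1$. Summing (6) over the terms gives

$$0.3\le1.2\,(s+1)\,2^{-c_1h},$$

contrary to the choice of $h$. This proves (7). Q.E.D.

## 7. CONCLUDING REMARKS

At polynomial size, the $n^2$ binary variables of the Love–Wong program can be reduced to $(1+o(1))\,n\log n$, and no set of locations permits a smaller leading term. A reduction to $(1-\eta)\,n\log n$, for fixed $0<\eta<1$, requires $2^{\Omega(n^\eta)}$ inequalities. On a line, $2^{O(n^\eta)}$ inequalities suffice.

Two gaps remain at polynomial size. Theorem 1 determines the saving only within a factor $O(\log^2n)$. For general integer variables and polynomially bounded coordinates, Theorem 3 falls short of the binary constructions by a factor $O(\log\log n)$.

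The lower bounds do not apply to formulations that put the flows into the constraints, such as that of Kaufman and Broeckx [11]. The constructions of Section 2 serve to show how sharp the bounds are, and we make no claim about their computing times.
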